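# Variational stability of Walras equilibria: concave economies with unique multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which equilibrium prices of an exchange economy survive a perturbation of its consumers. The economy has positive endowments, concave strictly increasing utilities, and unique multipliers at its equilibrium allocations, as when utilities are differentiable and equilibria are interior. The perturbed economies have the same number of consumers, and their quasi-concave utilities converge uniformly on bounded sets. Unless there are exactly three consumers and three goods, a closed set of equilibrium prices is a limit of perturbed equilibrium sets if and only if it meets every open-and-closed part of the equilibrium set with nonzero index. With three consumers and three goods this remains true if no equilibrium has collinear net trades, but it fails in general. We construct a segment of equilibria of index zero that survives every perturbation of the economy, although lop-converging Ky Fan functions remove it.

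**Keywords** Walras equilibrium · Lopsided convergence · Ky Fan functions · Index · Stable sets

**Mathematics Subject Classification** 91B50 · 49J45 · 90C31 · 55M25

## 1 Stability of Walras equilibria

Equilibrium prices depend on utilities and endowments that are only known approximately, and one would like to know what becomes of them when these data are perturbed. Variational analysis has a general method for such questions. One writes the equilibria as maxinf-points of a bivariate function, here the Walrasian, and proves that the perturbed functions converge lopsided [2, 12, 13, 18]. The conclusion, like the earlier one in [11], is an inclusion: cluster points of perturbed equilibria are equilibria. It does not tell us which equilibria are reached.

To be specific, let $E$ be the set of equilibrium prices of an exchange economy with $m\ge2$ consumers and $\ell\ge2$ goods. Which subsets of $E$ are limits of the equilibrium sets of nearby economies? Which are *stable*, in the sense that every nearby economy has an equilibrium close to them? For regular economies [4] each equilibrium is stable, so these questions concern degenerate equilibria and continua of equilibria.

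One obstruction is classical: a part of $E$ with nonzero index [6] cannot disappear. For arbitrary perturbations of a continuous map, O'Neill [16] showed that there is no other; for stable sets of Ky Fan inequalities see [20]. An equilibrium model, however, has far fewer perturbations than its fixed point map. In finite games a component of index zero can survive all payoff perturbations [10], and O'Neill's conclusions have been recovered by enlarging the game with duplicate strategies [8, 9, 17]. For economies, Debreu [5] and Mas-Colell [14] realize essentially any excess demand and any nonempty compact set of equilibrium prices. But they use $\ell$ consumers built for the purpose, who need not resemble the given ones. With fewer than $\ell$ consumers, excess demand is not arbitrary at all [7].

We keep the given consumers and perturb each of them slightly. For concave economies with unique multipliers (Definition 3), we prove the following.

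- If $(m,\ell)\ne(3,3)$, the index is the only obstruction (Theorem 2). Perturbing preferences alone then produces every limit set that lop-converging Ky Fan functions can produce. When $E$ has finitely many components, its minimal stable sets are the components of nonzero index.
- If $(m,\ell)=(3,3)$, the same holds provided no equilibrium has collinear net trades. Without that proviso it is false (Theorem 3), because revealed preference supplies a second obstruction.

The perturbed utilities that we construct are increasing transforms of concave functions, but need not be concave themselves. We do not settle the case where they are required to be concave, nor the case of non-unique multipliers.

Section 2 establishes the persistence of the index under lopsided convergence. In Sect. 3 we parametrize, by a vector of weights, the prices at which markets clear once the net trades are rescaled. Section 4 shows that a small rescaling, however rapidly it varies with the price, comes from a small change of utility. In Sect. 5 such rescalings are used to move and cancel equilibria. The last two sections contain the main theorems.

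## 2 Walrasians and the index

An *economy* $\mathcal E$ consists of endowments $e_i\gg0$ in $\mathbb R^\ell$ and utilities $u_i:\mathbb R^\ell_+\to\mathbb R$, $i=1,\dots,m$, that are continuous, quasi-concave and strictly increasing in each good. The numbers $m,\ell\ge2$ are fixed. We write $\mathcal E^\nu\to\mathcal E$ if $e_i^\nu\to e_i$ and $u_i^\nu\to u_i$ uniformly on bounded sets. Limits of sets are in the Painlevé–Kuratowski sense.

Let $\Delta$ be the unit simplex of $\mathbb R^\ell$, $\Delta^\circ$ its relative interior, and $H$ its tangent space, of dimension $n=\ell-1$. For $p\in\Delta^\circ$ let
$$v_i(p)=\max\{u_i(e_i+y)\mid y\ge-e_i,\ p\cdot y\le0\},$$
and let $z_i(p)$ be the set of maximizing *net trades* $y$. It is compact, convex and orthogonal to $p$. Put $Z=\sum_i z_i$ and
$$E=E(\mathcal E)=\{p\in\Delta^\circ\mid 0\in Z(p)\}.$$
If $y_i\in z_i(p)$ and $\sum_i y_i=0$, then $(e_i+y_i)_i$ is an *equilibrium allocation*.

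A vector orthogonal to $p$ is determined by its orthogonal projection on $H$. We identify the two when speaking of vector fields, ranks and Jacobians.

**Lemma 1** (convergence of demands) *Let $\mathcal E^\nu\to\mathcal E$, $p^\nu\in\Delta^\circ$, $p^\nu\to p\in\Delta$ and $y_i^\nu\in z_i^\nu(p^\nu)$.*

*(a) If $p\in\Delta^\circ$, the $y_i^\nu$ are bounded, their cluster points lie in $z_i(p)$, and $v_i^\nu(p^\nu)\to v_i(p)$. If $p\notin\Delta^\circ$, then $|y_i^\nu|\to\infty$.*

*(b) If $\sum_i t_i^\nu y_i^\nu=0$ with $t_i^\nu\in[1/2,3/2]$, then $p\in\Delta^\circ$. If also $t_i^\nu\to1$, then $p\in E$ and the cluster points of $(e_i^\nu+y_i^\nu)_i$ are equilibrium allocations.*

*Proof* Let $x$ be a cluster point of $e_i^\nu+y_i^\nu$. If $x'\ge0$, $p\cdot x'\le p\cdot e_i$ and $0<\theta<1$, then $\theta x'$ is eventually affordable at $p^\nu$, since $p\cdot e_i>0$. Hence $u_i(x)\ge u_i(\theta x')$, and $x$ is optimal at $p$. The budget sets are uniformly bounded if $p\in\Delta^\circ$, and no bundle is optimal if some good is free. This proves (a).

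In (b) the $y_i^\nu$ are bounded below. The equation makes them bounded above as well, so (a) applies. □

In particular, $Z$ is upper semicontinuous (usc) and $E$ is compact.

By a *Ky Fan function* we mean a function $F:\Delta^\circ\times\Delta\to\mathbb R$ that is usc in its first variable, convex in its second, and zero on the diagonal. Let $\operatorname{sol}F=\{p\mid F(p,\cdot)\ge0\}$. When nonempty, this is the set of maxinf-points of $F$. The *Walrasian*
$$W(p,q)=\max\{-q\cdot y\mid y\in Z(p)\}$$
is a Ky Fan function with $\operatorname{sol}W=E$. Indeed, by the minimax theorem, $W(p,\cdot)\ge0$ means that some $y\in Z(p)$ satisfies $y\le0$, and then $p\cdot y=0$ gives $y=0$.

**Definition 1** (lop-convergence [13]) Ky Fan functions $F^\nu$ *lop-converge* to $F$ if:

(a) for $p^\nu\to p\in\Delta^\circ$ and $q\in\Delta$, there are $q^\nu\to q$ with $\limsup F^\nu(p^\nu,q^\nu)\le F(p,q)$;

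(a$^\infty$) for $p^\nu\to p\notin\Delta^\circ$ and $q\in\Delta$, there are $q^\nu\to q$ with $F^\nu(p^\nu,q^\nu)\to-\infty$;

(b) for $p\in\Delta^\circ$, there are $p^\nu\to p$ with $\liminf F^\nu(p^\nu,q^\nu)\ge F(p,q)$ whenever $q^\nu\to q$.

**Proposition 1** (convergence of Walrasians; cf. [12]) *If $\mathcal E^\nu\to\mathcal E$, then $W^\nu$ and $W$ satisfy* (a) *and* (a$^\infty$). *If $Z$ is single-valued, the $W^\nu$ lop-converge to $W$.*

*Proof* Lemma 1(a) gives (a) with $q^\nu=q$, and for single-valued $Z$ it gives (b) with $p^\nu=p$. If $p^\nu\to p\notin\Delta^\circ$, the least coordinate sum $R_\nu$ of a vector in $Z^\nu(p^\nu)$ tends to $\infty$, while these vectors stay bounded below. Take $q^\nu=(1-\theta_\nu)q+\theta_\nu(1/\ell,\dots,1/\ell)$ with $\theta_\nu=R_\nu^{-1/2}$. □

A *piece* of $E$ is a subset $K$ that is open and closed in $E$. An *isolating neighborhood* of $K$ is an open set $V\supset K$ with $\operatorname{cl}V\subset\Delta^\circ$ and $E\cap\operatorname{cl}V=K$. Separation and a partition of unity provide a continuous field $Y:\partial V\to H$ such that
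$$Y(p)\cdot y>0\qquad\text{for all }p\in\partial V,\ y\in Z(p).\tag{1}$$

**Definition 2** (index) The *index* $\operatorname{ind}K$ is the Brouwer degree on $V$ determined by the boundary values $-Y$. A closed set $S\subset E$ *carries the index* if it meets every piece of nonzero index.

The fields satisfying (1) form a convex set. By homotopy and excision, the index is therefore well defined and additive. For smooth $Z$ with nondegenerate zeros it is the usual sum $\sum_{p\in K}\operatorname{sign}\det(-DZ(p))$.

**Theorem 1** (persistence) *Let Ky Fan functions $F^\nu$ satisfy* (a) *and* (a$^\infty$) *with limit $W$. Then all cluster points of sequences $p^\nu\in\operatorname{sol}F^\nu$ lie in $E$. Moreover, every neighborhood of a piece of nonzero index meets $\operatorname{sol}F^\nu$ for all large $\nu$.*

*Proof* Condition (a$^\infty$) places such a cluster point $p$ in $\Delta^\circ$, and (a) gives $W(p,\cdot)\ge0$.

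Let $V$ isolate a piece $K$. Scale $Y$ in (1) so that $s(p)=p+Y(p)\in\Delta$. Then $W(p,s(p))<0$ on $\partial V$. Fix $0<\eta<\min|Y|$. By (a) and compactness, for large $\nu$ every $p\in\partial V$ admits a $q$ with $|q-s(p)|<\eta$ and $F^\nu(p,q)<0$.

Suppose that, for such a $\nu$, $\operatorname{sol}F^\nu$ misses $\operatorname{cl}V$. The inequality $F^\nu(p,q)<0$ is open in $p$ and convex in $q$. A partition of unity thus yields a continuous $s^\nu:\operatorname{cl}V\to\Delta$ with $F^\nu(p,s^\nu(p))<0$ everywhere and $|s^\nu-s|<\eta$ on $\partial V$. The field $p-s^\nu(p)$ has no zero and is within $\eta$ of $-Y$ on $\partial V$. Hence $\operatorname{ind}K=0$. □

## 3 Concave economies and weights

An economy is *concave* if its utilities are. Each consumer then has, at each $p\in\Delta^\circ$, a *multiplier* $\lambda_i>0$ such that
$$u_i(e_i+y)\le v_i(p)+\lambda_i\,p\cdot y\qquad\text{for all }y\ge-e_i.\tag{2}$$
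For converging concave economies and prices $p^\nu\to p\in\Delta^\circ$, the multipliers are bounded, as one sees by taking $y=-e_i^\nu$. Their cluster points satisfy (2), and are positive because $u_i$ is strictly increasing.

**Definition 3** (unique multipliers) A concave economy has *unique multipliers* if for each equilibrium allocation $(x_i)$ there is only one pair $(p,\lambda)\in\Delta\times\mathbb R^m_+$ such that, for all $i$, $\lambda_ip$ is a supergradient of $u_i$ at $x_i$ relative to $\mathbb R_+^\ell$.

This holds if the equilibrium bundles are interior and the utilities are differentiable there. It also holds if the utilities are differentiable up to the boundary and, at each equilibrium, some consumer consumes every good. Strict concavity is not required. With unique multipliers, each $p\in E$ has a single multiplier vector $\lambda(p)$, and $\lambda$ is continuous on $E$.

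Take net trades $y\in z_i(p)$ and $y'\in z_i(p')$, with multipliers $\lambda_i$ and $\lambda_i'$. By (2),
$$g_i(p,p'):=v_i(p)+\lambda_i\,p\cdot y'-v_i(p')\ge0.$$
Defining $g_i(p',p)$ symmetrically and using $p\cdot y=p'\cdot y'=0$, we obtain
$$(p-p')\cdot\Big(\frac y{\lambda_i}-\frac{y'}{\lambda_i'}\Big)=-\frac{g_i(p,p')+g_i(p',p)}{\lambda_i\lambda_i'}\le0.\tag{3}$$
Thus excess demand, once divided by the multiplier, is monotone.

Call a concave economy *smooth* if each $u_i$ is $C^\infty$ with negative definite Hessian on the open orthant, and all demanded bundles are interior. Then $z_i,\lambda_i,v_i$ are smooth functions on $\Delta^\circ$, and $\nabla v_i=-\lambda_iz_i$. For every compact $P\subset\Delta^\circ$ there is $c>0$ with
$$g_i(p,p')\ge c|p-p'|^2\qquad(p,p'\in P).\tag{4}$$
Indeed, $u_i$ is strongly concave on the convex hull of the bundles demanded on $P$. Also, the price is a Lipschitz function of the bundle, being its normalized gradient.

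For a smooth economy let $A(p)$ be the $n\times m$ matrix with columns $z_i(p)/\lambda_i(p)$. By (3) and (4), for *weights* $\kappa\gg0$ in $\mathbb R^m$ the field $p\mapsto A(p)\kappa$ has an invertible Jacobian and at most one zero. Denote this zero, when it exists, by $\pi(\kappa)$. By the implicit function theorem, $\pi$ is smooth, its domain is open, and
$$\ker D\pi(\kappa)=\ker A(\pi(\kappa)).$$

**Lemma 2** (smoothing) *Every concave economy is a limit of smooth economies with the same endowments for which $\operatorname{rank}A\ge1$ on $\Delta^\circ$. If $(m-2)(\ell-2)>1$, one can require $\operatorname{rank}A\ge2$ on $\Delta^\circ$.*

*Proof* Replace $u_i$ by
$$\int u_i(x+y)\rho(y)\,dy+\delta\sum_j\sqrt{x_j}+c_i\cdot x,$$
where the mollifier $\rho$ has small support in the open orthant, and $\delta>0$ and $c_i\gg0$ are small. This gives a smooth economy.

Differentiating the first-order conditions shows that $c_i\mapsto z_i(p)$ is a submersion into $p^\perp$: the variation $dz\in p^\perp$ is produced by $dc_i=-D^2u_i\,dz$. By parametric transversality, for almost all $(c_i)$ the map $p\mapsto(z_1(p),\dots,z_m(p))$ avoids any given manifold of $n\times m$ matrices of codimension greater than $n$. The zero matrix has codimension $nm>n$. The matrices of rank one have codimension
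$$(n-1)(m-1)=n+(m-2)(\ell-2)-1.\qquad\square$$

The next result is the only place where the inequality (3) and the uniqueness of multipliers are combined. It ensures that the connections within $E$ are retained, in the space of weights, after smoothing.

**Proposition 2** (weights near equilibrium) *Let smooth economies $\mathcal E^\nu$ converge to a concave economy with unique multipliers, and let $\varepsilon>0$. There is $\delta>0$ such that the following holds for all large $\nu$. If $p\in E$ and $|\kappa-\lambda(p)|<\delta$, then $\pi^\nu(\kappa)$ exists and*
$$|\pi^\nu(\kappa)-p|<\varepsilon,\qquad\big|\kappa_i/\lambda_i^\nu(\pi^\nu(\kappa))-1\big|<\varepsilon\quad\text{for all }i.$$

*Proof* By compactness of $E$, it suffices to consider $\kappa^\nu\to\lambda(p')$ with $p'\in E$, along an arbitrary subsequence of economies. We must show that $\pi^\nu(\kappa^\nu)$ eventually exists and tends to $p'$. The multipliers at these prices then tend to $\lambda(p')$.

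Choose $y_i'\in z_i(p')$ with sum zero. For any $p\in\Delta^\circ$, $y_i\in z_i(p)$ and multipliers $\lambda_i$ at $p$, summing (3) with the weights $\lambda_i(p')$ gives
$$(p-p')\cdot\sum_i\lambda_i(p')\,y_i/\lambda_i\le0.$$
Equality forces $g_i(p,p')=0$ for all $i$. By (2), $\lambda_ip$ is then a supergradient of $u_i$ at $e_i+y_i'$, so $p=p'$. The inequality is therefore strict for $p\ne p'$.

Fix a small ball around $p'$. By Lemma 1(a) and the convergence of multipliers, $(p-p')\cdot A^\nu(p)\kappa^\nu<0$ on its boundary for large $\nu$. The field points inward, so it vanishes in the ball. □

## 4 Rescaling a consumer

Multiplying an individual excess demand by a positive function of the price does not affect revealed preference. This observation underlies [5]; see also [3]. We need to know how much the utility changes, with a bound that does not involve the Lipschitz constant of the factor. The construction is an envelope of affine functions, as in Afriat's theorem [1].

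**Proposition 3** (rescaling) *Let $(u,e)$ be a consumer of a smooth economy, with associated functions $z,v,\lambda$. Let $P\subset\Delta^\circ$ be compact, let $\tau:P\to(0,1]$ be Lipschitz, and let*
$$\delta>\max_{p\in P}\,(1-\tau(p))(v(p)-u(e)).$$
*There is a utility $u'$ with $|u'-u|\le\delta$ on $\mathbb R_+^\ell$ whose excess demand at each $p\in\operatorname{int}P$, with endowment $e$, is the single point $\tau(p)z(p)$. Moreover, for some $\beta>0$, the function $-\exp(-\beta u')$ is concave and is differentiable at the bundles $e+\tau(p)z(p)$, $p\in P$.*

*Proof* For $y\ge-e$ set
$$h_p(y)=\exp(-\beta v(p))\Big(\frac{\beta\lambda(p)}{\tau(p)}\,p\cdot y-1\Big),$$
$$U(y)=\min\Big\{-\exp\big(-\beta(u(e+y)+\delta)\big),\ \min_{p\in P}h_p(y)\Big\}.$$
Then $U$ is continuous, concave, strictly increasing and negative. Define $u'(e+y)=-\beta^{-1}\log(-U(y))$. We shall use the inequality
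$$\exp(-s)+\rho s-1\ \ge\ \rho-\rho\log\rho-1\ \ge\ -(\rho-1)^2\qquad(s\in\mathbb R,\ \rho>0).\tag{5}$$

First let $d=u(e+y)-v(p)$ and $\rho=1/\tau(p)$. By (2) and (5),
$$\exp(\beta v(p))\,h_p(y)+\exp(-\beta(d-\delta))\ge\beta\rho\delta-(\rho-1)^2.$$
For large $\beta$ the right side is positive for all $p\in P$. Hence $U(y)\ge-\exp(-\beta(u(e+y)-\delta))$, and $|u'-u|\le\delta$.

Next let $p\ne p'$ in $P$, and put $y'=\tau(p')z(p')$, $d=v(p')-v(p)$ and $\rho=\tau(p')/\tau(p)$. By (4) and (5),
$$\exp(\beta v(p))\,h_p(y')+\exp(-\beta d)\ge\beta\rho c|p-p'|^2-(\rho-1)^2.$$
Since $\tau$ is Lipschitz and bounded away from zero, for large $\beta$ the right side is positive for all such pairs. Thus
$$h_p(y')>-\exp(-\beta v(p'))=h_{p'}(y').$$
Concavity of $u$ and the choice of $\delta$ also give $u(e+y')+\delta>v(p')$. So $h_{p'}$ is the only active function in $U(y')$. By Danskin's theorem, $U$ is differentiable at $y'$, with gradient a positive multiple of $p'$. In particular $y'$ is optimal at $p'$.

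Finally, let $y$ be any optimal trade at $p'\in\operatorname{int}P$. Then $p'\cdot y=0$ and $U(y)=h_{p'}(y)$, so $p\mapsto h_p(y)$ is minimal at $p'$. Because $p'\cdot y=0$, this function is differentiable at $p'$. Its gradient there is a positive multiple of
$$\nabla v(p')+\lambda(p')y/\tau(p')=\lambda(p')\big(y/\tau(p')-z(p')\big).$$
Hence $y=y'$. □

## 5 Moving equilibria

Fix a smooth economy and $\varepsilon\in(0,1/2)$. Let
$$Q(p)=\{\kappa\mid|\kappa_i/\lambda_i(p)-1|<\varepsilon\ \text{for all }i\},\qquad\Omega=\{\kappa\in\operatorname{dom}\pi\mid\kappa\in Q(\pi(\kappa))\}.$$
The set $\Omega$ is open. Its *fiber* over $p$, namely $\Omega\cap\pi^{-1}(p)=Q(p)\cap\ker A(p)$, is convex. Throughout this section we assume:

(R) either $\operatorname{rank}A\ge2$ on all of $\pi(\Omega)$, or $\operatorname{rank}A=1$ on all of $\pi(\Omega)$.

A *rule* is a smooth map $k$ on $\Delta^\circ$ with $k(p)\in Q(p)$. Its field is the rescaled excess demand
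$$Z_k=Ak=\sum_i(k_i/\lambda_i)\,z_i.$$
The rule is *regular* if the zeros of $Z_k$ are nondegenerate. By Lemma 1(b) there are then finitely many, and each has a *sign*, that of $\det(-DZ_k)$. At a zero $p$, the weight $k(p)$ lies in the fiber over $p$. We say that $p$ *belongs* to the component of $\Omega$ containing this fiber. The *count* of a component is the sum of the signs of the zeros belonging to it.

An *arc* is a smooth path $\kappa:[0,1]\to\Omega$ for which $\gamma=\pi\circ\kappa$ is an injective immersion. The next lemma adapts Whitney's cancellation of intersection points [19] to a field that can only be changed within the range of $A$.

**Lemma 3** (three moves) *Let $k$ be a regular rule and $\kappa$ an arc. Suppose $\gamma(s)$ is not a zero of $Z_k$ for $0<s<1$, and $k(\gamma(s))=\kappa(s)$ at each end that is a zero. Then $k$ can be changed, arbitrarily near $\gamma$, into a regular rule $k'$ with the following effect.*

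*(i) If both ends are zeros, of opposite signs, they disappear. In the rank one case, their signs are necessarily opposite.*

*(ii) If only $\gamma(0)$ is a zero, it is replaced by a zero of the same sign at $\gamma(1)$, and $k'(\gamma(1))=\kappa(1)$.*

*(iii) If neither end is a zero, both become zeros, of opposite signs.*

*No other zeros are created or affected. In particular, all counts are preserved.*

*Proof* Extend the arc to a slightly larger compact interval $I$ without meeting further zeros. Use tubular coordinates $(s,y)\in I\times\mathbb R^{n-1}$ around $\gamma(I)$; for $n=1$ there is no $y$. In the three cases take, respectively,
$$(\varphi,\psi)=(s(1-s),\,-1),\qquad(s,\ s-1),\qquad(1,\ s(s-1)).$$
The zeros of $\varphi$ are the old zeros on the arc, those of $\psi$ are the desired ones, and $\varphi\psi>0$ outside $[0,1]$.

Since $k(s,0)-\kappa(s)$ vanishes at the zeros of $\varphi$, and $A(s,0)\kappa(s)=0$, there are smooth $b,L,B$ with
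$$k(s,y)=\kappa(s)+\varphi(s)b(s)+L(s,y)y,\qquad A(s,y)\kappa(s)=B(s,y)y.$$
For any scalar function $f$ and matrix function $L'$, the map $k'=\kappa+fb+L'y$ satisfies
$$Ak'=M\binom fy,\qquad M=[\,Ab,\ B+AL'\,].\tag{6}$$
We first make $M$ invertible along the arc, and then change $f$.

*Step 1.* Work at $y=0$, and put $\zeta=Ab$ and $N=B+AL$. At a zero of $\varphi$, the Jacobian of $Z_k$ is $[\varphi'\zeta,N]$, so $[\zeta,N]$ is invertible there. Elsewhere $\varphi\zeta=Z_k\ne0$. Thus $\zeta$ never vanishes.

The Jacobian of $p\mapsto A(p)\kappa(s)$ at $\gamma(s)$ is invertible and equals $[-A\kappa'(s),B]$. Let $X$ be the range of $A$ and $r$ its dimension. It follows that $N$ induces a surjection $\mathbb R^{n-1}\to H/X$, whose kernel $T$ has dimension $r-1$.

For an $m\times(n-1)$ matrix $C$, the map $[\zeta,N+AC]$ sends $\mathbb R\times T$ into $X$. On the quotients it induces an isomorphism that does not depend on $C$. Hence $\det[\zeta,N+AC]$ is a fixed nonzero multiple of the determinant of the map
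$$T\to X/\mathbb R\zeta\quad\text{induced by }N+AC.$$
This map depends affinely on $C$, and every linear map between these two $(r-1)$-dimensional spaces occurs.

If $r=1$, the determinant $\det[\zeta,N]$ never vanishes, and we take $C=0$. Its sign is constant on $I$, which also proves the last assertion of (i).

If $r\ge2$, then for each $s$ the matrices $C$ giving the determinant a prescribed sign form a nonempty connected open set, because this is true of square matrices of order $r-1$. Prescribe the sign that $\det[\zeta,N]$ has at the zeros of $\varphi$, or either sign in case (iii). In case (i) it is the same at both ends, since $\varphi'(0)=-\varphi'(1)$ and the two zeros have opposite signs.

We can now choose a smooth $C(s)$ that gives this sign on all of $I$ and vanishes near the zeros of $\varphi$. Take suitable constants on the intervals of a fine partition, join consecutive constants by a suitable path traversed in a very short interval, and smooth the result.

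*Step 2.* Let $I'\subset\operatorname{int}I$ be a compact interval containing $[0,1]$ in its interior. Cut $C$ off outside $I'$, so that it is supported in $\operatorname{int}I$. Put $L'=L+\chi(y/\rho)C(s)$, where $\chi$ is a cutoff equal to $1$ near $0$.

With $f=\varphi$, this changes $k$ by $O(\rho)$, and only within distance $O(\rho)$ of a compact part of the arc on which $Z_k\ne0$. For small $\rho$ we therefore get a regular rule with the same zeros. Now $M$ is invertible on a tube $I'\times\{|y|\le\rho'\}$.

*Step 3.* Let $\chi_1$ be a cutoff with values in $[0,1]$, supported inside this tube and equal to $1$ near $[0,1]\times\{0\}$. Put
$$f=(1-\chi_1)\varphi+\chi_1\eta\psi,\qquad\eta>0.$$
At $y=0$, the vector $k'$ is a convex combination of $k(\gamma(s))$ and $\kappa(s)+\eta\psi(s)b(s)$. For small $\eta$ both lie in $Q(\gamma(s))$. So $k'$ is a rule if $\rho'$ is small enough, whatever the cutoff.

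By (6), its zeros in the tube are given by $y=0$ and $f=0$. They are thus the zeros of $\psi$ on the arc. There $k'=\kappa$, and the Jacobian is $[\eta\psi'\zeta,N+AC]$, which gives the asserted signs. □

**Proposition 4** (placing the zeros) *Assume* (R) *and let $k$ be a regular rule. Let $O\subset\Delta^\circ$ be an open set that meets $\pi(\Omega')$ for every component $\Omega'$ of $\Omega$ with nonzero count. Let $O_1,\dots,O_J$ be open subsets of $O$, each meeting $\pi(\Omega)$. Then some regular rule has all its zeros in $O$ and at least one in each $O_j$.*

*Proof* Any two points of a connected open subset of $\Omega$ can be joined in it by a polygonal path whose edges are arcs. To see this, fix $\kappa_0$ and $w\notin\ker D\pi(\kappa_0)$. Segments near $\kappa_0$ with direction near $w$ are arcs. So, for small $t>0$, every point close enough to $\kappa_0$ is joined to $\kappa_0+tw$ by an arc. The classes of joinable points are therefore open.

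Suppose the rank is at least two. The fibers lie in subspaces of codimension at least two, so removing finitely many of them does not disconnect a component $\Omega'$. By repeated use of (ii), a zero belonging to $\Omega'$ can be moved to $\pi(\kappa)$, with weight $\kappa$, for any $\kappa\in\Omega'$ outside the fibers over the other zeros.

If zeros $p,p'$ of opposite signs belong to $\Omega'$, choose a short arc ending at $k(p')$ whose image contains no other zero. Move $p$ to its initial point and apply (i). After finitely many such steps, zeros remain only in components of nonzero count.

Suppose the rank is one and two zeros $p,p'$ belong to $\Omega'$. Move $p$ along a polygonal path from $k(p)$ to $k(p')$, edge by edge, until the next edge meets the fiber over another zero. Stop that edge at the first such meeting, over $p''$ say, and call it $\kappa$. Add to it
$$\chi(s)\,\Pi(s)\big(k(p'')-\kappa(1)\big),$$
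where $\Pi(s)$ is the orthogonal projector on $\ker A(\gamma(s))$ and $\chi$ is a narrow cutoff with $\chi(1)=1$. The projector is smooth because the rank is constant. By convexity of the fiber, the new path stays in $\Omega$. It has the same image $\gamma$ and ends at $k(p'')$, so (i) applies. We are eventually left with at most one zero in each component, and none in those of count zero.

In both cases, finitely many fibers cannot cover a nonempty open subset of $\Omega$. We can thus move the remaining zeros into $O$, and then apply (iii) to a short arc over each $O_j$. □

## 6 Limits of equilibrium sets

An equilibrium allocation has *collinear net trades* if its $m$ net trades span a space of dimension at most one.

**Theorem 2** (limits of equilibrium sets) *Let $\mathcal E$ be a concave economy with unique multipliers. If $m=\ell=3$, assume also that no equilibrium allocation has collinear net trades. For a closed set $S\subset\Delta$, the following are equivalent:*

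*(i) $S\subset E$ and $S$ carries the index;*

*(ii) $E(\mathcal E^\nu)\to S$ for some economies $\mathcal E^\nu\to\mathcal E$ that have the endowments of $\mathcal E$ and whose utilities are increasing transforms of concave functions;*

*(iii) $E(\mathcal E^\nu)\to S$ for some economies $\mathcal E^\nu\to\mathcal E$;*

*(iv) $\operatorname{sol}F^\nu\to S$ for some Ky Fan functions $F^\nu$ satisfying* (a) *and* (a$^\infty$) *with limit $W$.*

*If $Z$ is single-valued, the functions in* (iv) *can be required to lop-converge to $W$.*

*Proof* Clearly (ii) implies (iii). Proposition 1 shows that (iii) implies (iv) and gives the last assertion. Theorem 1 shows that (iv) implies (i).

Assume (i). Fix a compact $P\subset\Delta^\circ$ with $E\subset\operatorname{int}P$, a sequence of smooth economies $\widetilde{\mathcal E}^\nu\to\mathcal E$ from Lemma 2, and a small $\varepsilon>0$. Below, the superscript $\nu$ refers to $\widetilde{\mathcal E}^\nu$.

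*The rank condition.* If $m=2$ or $\ell=2$, then $1\le\operatorname{rank}A^\nu\le\min(m-1,n)=1$ on the range of $\pi^\nu$. If $(m-2)(\ell-2)>1$, the rank is at least two by Lemma 2. If $m=\ell=3$, the rank is two on $\pi^\nu(\Omega^\nu)$ for small $\varepsilon$ and large $\nu$; otherwise Lemma 1(b) would produce an equilibrium allocation with collinear net trades. So (R) holds in all cases.

*The counts.* Take $\delta$ from Proposition 2. The open $\delta$-neighborhood of the compact set $\lambda(E)$ has finitely many components $N_1,\dots,N_r$. For large $\nu$ they are contained in $\Omega^\nu$. The sets
$$E_j=\{p\in E\mid\lambda(p)\in N_j\}$$
partition $E$ into pieces. Choose disjoint isolating neighborhoods $V_j$, with fields $Y_j$ as in (1).

Consider the rules $k_i=t_i\lambda_i^\nu$ with constant $t$ near $(1,\dots,1)$. The map $(p,t)\mapsto Z_k(p)$ is a submersion. Indeed, its $t$-derivative has the same range as $A^\nu(p)$, and modulo this range its $p$-derivative is the invertible Jacobian of $A^\nu(\cdot)\kappa$ at $\kappa=k(p)$. By Sard's theorem we obtain regular rules $k^\nu$ with $t_i^\nu\to1$.

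By Lemma 1 and the convergence of multipliers, the following hold for large $\nu$. Every zero $p$ of $Z_{k^\nu}$ lies in some $V_j$ and satisfies $k^\nu(p)\in N_j$. Also $Y_j\cdot Z_{k^\nu}>0$ on $\partial V_j$, so the signs of the zeros in $V_j$ add up to $\operatorname{ind}E_j$. The count of a component $\Omega'$ of $\Omega^\nu$ is therefore
$$\sum_{j:\,N_j\subset\Omega'}\operatorname{ind}E_j.$$
If it is nonzero, then $S$ meets one of these $E_j$, at a point $p$. By Proposition 2, the weight $\lambda(p)\in\Omega'$ is mapped by $\pi^\nu$ to within $\varepsilon$ of $p$.

*The perturbed economy.* Let $O$ be the open $\varepsilon$-neighborhood of $S$, and let $O_1,\dots,O_J$ be the open $\varepsilon$-balls around the points of a finite $\varepsilon$-net in $S$. By Proposition 2, each of these balls meets $\pi^\nu(\Omega^\nu)$. Proposition 4 now gives a regular rule $k$ whose zero set is within Hausdorff distance $2\varepsilon$ of $S$.

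Apply Proposition 3 to each consumer of $\widetilde{\mathcal E}^\nu$, with
$$\tau_i=\frac{k_i}{(1+\varepsilon)\lambda_i^\nu}\in(1-2\varepsilon,1).$$
The utilities change by $O(\varepsilon)$, with a constant independent of $\nu$ and $k$. On $\operatorname{int}P$, the new aggregate excess demand is $Z_k/(1+\varepsilon)$.

Let $\varepsilon\to0$, taking $\nu=\nu(\varepsilon)\to\infty$ large enough. The resulting economies converge to $\mathcal E$. By Lemma 1(b), their equilibrium prices eventually lie in $\operatorname{int}P$, and so are exactly the zeros of $Z_k$. This proves (ii). □

**Definition 4** (stable sets) A nonempty closed set $K\subset E$ is *stable* if, whenever $\mathcal E^\nu\to\mathcal E$, there are $p^\nu\in E(\mathcal E^\nu)$ with $\operatorname{dist}(p^\nu,K)\to0$.

**Corollary 1** (characterization of stability) *Under the assumptions of Theorem 2, $K$ is stable if and only if every neighborhood of $K$ contains a piece of nonzero index. In particular, an isolated equilibrium price is stable if and only if its index is nonzero. If $E$ has finitely many components, the minimal stable sets are the components of nonzero index.*

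*Proof* Sufficiency follows from Proposition 1 and Theorem 1. If an open neighborhood $V$ of $K$ contains no piece of nonzero index, then $E\setminus V$ carries the index. By Theorem 2 it is a limit of equilibrium sets, so $K$ is not stable. □

Thus, when $E$ is connected, every nonempty closed subset of $E$ is a limit of equilibrium sets, and no proper subset is stable.

## 7 Three consumers and three goods

When $m=\ell=3$, collinearity of the net trades amounts to two equations in two relative prices, so it can persist under perturbation. At a price where it occurs, revealed preference constrains the aggregate excess demand along a whole line. Equilibria on opposite sides of this line cannot be cancelled freely.

**Theorem 3** (a stable set of index zero) *There is a concave economy with unique multipliers, three consumers and three goods, whose equilibrium set has a piece $K$ with these properties:*

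*(i) $K$ is a segment and $\operatorname{ind}K=0$;*

*(ii) some Ky Fan functions lop-converging to $W$ have the solution set $E\setminus K$;*

*(iii) $K$ is stable.*

*Proof* *The initial economy.* Consider the smooth economy with $u_i(x)=\sum_j\sqrt{\omega_{ij}x_j}$ and

| $i$ | $\omega_i$ | $e_i$ |
|---|---|---|
| 1 | $(3,3,1)$ | $(1,1,5)$ |
| 2 | $(2,1,3)$ | $(3,2,1)$ |
| 3 | $(1,2,3)$ | $(2,3,1)$ |

Its demands are
$$x_{ij}(p)=\frac{\omega_{ij}}{p_j^2}\,\frac{p\cdot e_i}{\sum_l\omega_{il}/p_l}.$$
Use coordinates $q=(\xi,\eta)$, with prices proportional to $p(q)=(1+\xi+\eta,\ 1+\xi-\eta,\ 1)$. Represent a net trade $y$ by $(y^\xi,y^\eta)=(y_1+y_2,\ y_1-y_2)$, so that
$$(p(q)-p(q'))\cdot y=(q-q')\cdot(y^\xi,y^\eta).$$

The origin is an equilibrium, with $(z_1^\xi,z_2^\xi,z_3^\xi)=(4,-2,-2)$. Up to terms of second order,
$$z_1^\eta=-12\eta,\qquad z_2^\eta=\frac{-2\xi-17\eta}3,\qquad z_3^\eta=\frac{2\xi-17\eta}3.$$
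The slopes $\sigma_i=z_i^\eta/z_i^\xi$ therefore vanish at the origin and satisfy
$$(\sigma_2-\sigma_1,\ \sigma_3-\sigma_1)=\tfrac16(2\xi+35\eta,\ -2\xi+35\eta)+O(|q|^2).\tag{7}$$

Put $t=-(z_2^\xi+z_3^\xi)/z_1^\xi$, so that $t(0)=1$. The economy is symmetric under the simultaneous exchange of goods $1,2$ and consumers $2,3$. Hence, near the origin,
$$Z^0:=tz_1+z_2+z_3=(0,-c(q)\eta),$$
with $c$ smooth and $c(0)=70/3$.

*The modified economy.* For small $\delta$ and much smaller $\rho$, let
$$K=[-\delta,\delta]\times\{0\},\qquad d(q)=\operatorname{dist}(q,K),\qquad R=\{d\le\rho\}.$$
For $q\notin K$, let $\alpha(q)\in[0,\pi]$ be the angle between $(0,-1)$ and the vector from the nearest point of $K$ to $q$. (In this proof $\pi$ is the number.) Set
$$\theta_0=\pi/2+3\alpha,\qquad Z^*=c\,d\,(\cos\theta_0,\sin\theta_0),$$
with $Z^*=0$ on $K$. This field is Lipschitz on $R$, vanishes exactly on $K$, and equals $Z^0$ where $|\xi|\le\delta$.

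By (7), $z_1$ and $z_2$ are independent near the two ends of $K$. There we expand $Z^*-Z^0=O(\rho)$ in this basis. We obtain $Z^*=\sum_i\tau_iz_i$ on $R$, with Lipschitz functions $\tau_i$ that are as close to $1$ as we please.

Let $P\subset\Delta^\circ$ be a fixed compact set whose interior contains $R$ and the equilibria of the initial economy. Extend the $\tau_i$ to $P$ by composing with the projection on $R$. Divide them by a common constant close to $1$ so that they are at most $1$, and absorb this constant in $c$.

Proposition 3 gives an economy whose excess demand on $R$ is $Z^*$. It is as close as we please to the initial one, so by Lemma 1(b) its equilibrium prices lie in $\operatorname{int}P$. Let $\mathcal E$ be this economy, written with the concave utilities of Proposition 3. They are differentiable at the equilibrium bundles, which are interior. So $\mathcal E$ has unique multipliers.

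*Proof of (i) and (ii).* The angle $\theta_0$ is a continuous real function on $\partial R$, so $\operatorname{ind}K=0$. For large $\nu$, modify the formula for $Z^*$ by replacing $d$ with $\max(d,1/\nu)$ and $\theta_0$ with $\min(1,\nu d)\,\theta_0$. The resulting fields are continuous, have no zero in $R$, agree with $Z^*$ near $\partial R$, and converge to it uniformly. Use them on $R$ in the definition of $W$. This gives Ky Fan functions with solution set $E\setminus K$. They converge to $W$ uniformly, and hence lop-converge to it, because the constant sequence $W$ does.

*Proof of (iii).* Let $\mathcal E^\nu\to\mathcal E$. By Lemma 1(b), it suffices to show that $\mathcal E^\nu$ has an equilibrium in $R$ for all large $\nu$. Suppose that along a subsequence it has none.

By Lemma 1(a), the sets $z_i^\nu(q)$ converge to $\tau_i(q)z_i(q)$ uniformly on $R$. The slopes of their elements form compact intervals $\sigma_i^\nu(q)$. The mapping
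$$q\mapsto\{(s_2-s_1,\ s_3-s_1)\mid s_i\in\sigma_i^\nu(q)\}$$
is usc with compact convex values, and it converges uniformly to the map (7). That map has a nondegenerate zero at the origin. By the degree argument of Sect. 2, there are $q^\nu\to0$ and trades $y_i^\nu\in z_i^\nu(q^\nu)$ with a common slope $s^\nu\to0$.

Let $L^\nu$ be the chord of $R$ through $q^\nu$ with direction $w^\nu=(-s^\nu,1)$. At every $q\in L^\nu$, all three trades $y_i^\nu$ are affordable. So each $y_i\in z_i^\nu(q)$ is at least as good as $y_i^\nu$. Since utilities are strictly increasing, $p(q^\nu)\cdot y_i\ge0$. Summing over $i$,
$$(q^\nu-q)\cdot y\ge0\qquad\text{for all }q\in L^\nu,\ y\in Z^\nu(q).\tag{8}$$

As $0\notin Z^\nu(q)$ on $R$, there is a continuous field $Y$ on all of $R$ with $Y(q)\cdot y>0$ for every $y\in Z^\nu(q)$. By (8), $Y$ never points in the direction $-w^\nu$ on the part of $L^\nu$ below $q^\nu$. Likewise it never points in the direction $w^\nu$ on the part above. Both statements hold at $q^\nu$ itself, because $w^\nu\cdot\sum_iy_i^\nu=0$.

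Since $R$ is convex, $Y$ has a continuous argument $\theta:R\to\mathbb R$. On $\partial R$ the sets $Z^\nu$ are uniformly close to $Z^*$. After adding a multiple of $2\pi$, we therefore have $|\theta-\theta_0|<2\pi/3$ on $\partial R$ for large $\nu$.

At the lower end of $L^\nu$ we have $\theta_0=\pi/2$. From there to $q^\nu$, the angle $\theta$ cannot cross the argument $3\pi/2+o(1)$ of $-w^\nu$. Hence
$$\theta(q^\nu)<3\pi/2+o(1).$$
At the upper end we have $\theta_0=7\pi/2$. From there to $q^\nu$, the angle $\theta$ cannot cross the argument $5\pi/2+o(1)$ of $w^\nu$. Hence
$$\theta(q^\nu)>5\pi/2+o(1).$$
These two bounds contradict each other. □

## References

1. Afriat, S.: The construction of utility functions from expenditure data. Int. Econ. Rev. **8**, 67–77 (1967)
2. Attouch, H., Wets, R.: Convergence des points min/sup et de points fixes. C. R. Acad. Sci. Paris **296**, 657–660 (1983)
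3. Chiappori, P.-A., Ekeland, I.: Individual excess demands. J. Math. Econ. **40**, 41–57 (2004)
4. Debreu, G.: Economies with a finite set of equilibria. Econometrica **38**, 387–392 (1970)
5. Debreu, G.: Excess demand functions. J. Math. Econ. **1**, 15–21 (1974)
6. Dierker, E.: Two remarks on the number of equilibria of an economy. Econometrica **40**, 951–953 (1972)
7. Geanakoplos, J., Polemarchakis, H.: On the disaggregation of excess demand functions. Econometrica **48**, 315–331 (1980)
8. Govindan, S., Laraki, R., Pahl, L.: O'Neill's theorem for games. arXiv:2312.03392
9. Govindan, S., Wilson, R.: Essential equilibria. Proc. Natl. Acad. Sci. USA **102**, 15706–15711 (2005)
10. Hauk, E., Hurkens, S.: On forward induction and evolutionary and strategic stability. J. Econ. Theory **106**, 66–90 (2002)
11. Hildenbrand, W., Mertens, J.-F.: Upper hemi-continuity of the equilibrium-set correspondence for pure exchange economies. Econometrica **40**, 99–108 (1972)
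12. Jofré, A., Wets, R.: Continuity properties of Walras equilibrium points. Ann. Oper. Res. **114**, 229–243 (2002)
13. Jofré, A., Wets, R.: Variational convergence of bivariate functions: lopsided convergence. Math. Program. **116**, 275–295 (2009)
14. Mas-Colell, A.: On the equilibrium price set of an exchange economy. J. Math. Econ. **4**, 117–126 (1977)
15. Negishi, T.: Welfare economics and existence of an equilibrium for a competitive economy. Metroeconomica **12**, 92–97 (1960). (Origin of the idea of parametrizing equilibria by one weight per consumer; the weights of Sect. 3 are different.)
16. O'Neill, B.: Essential sets and fixed points. Am. J. Math. **75**, 497–509 (1953)
17. Pahl, L., Pimienta, C.: Robust equilibria in generic extensive-form games. arXiv:2412.18449
18. Royset, J., Wets, R.: Lopsided convergence: an extension and its quantification. Math. Program. **177**, 395–423 (2019)
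19. Whitney, H.: The self-intersections of a smooth $n$-manifold in $2n$-space. Ann. Math. **45**, 220–246 (1944)
20. Yu, J., Xiang, S.-W.: On essential components of the set of Nash equilibrium points. Nonlinear Anal. **38**, 259–264 (1999)
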